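\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of Payoff Identification in Two-Player Binary Games with Costly Information Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper gives a short, self-contained proof of the identification theorem of \citet{jeong2025} for $2\times2$ games with rationally inattentive players.
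As in that paper, priors and unit information costs are known, choice probabilities are interior, and exclusion and rank conditions hold.
One relative entropy identity and one subtraction show that a player's choice probability and mean payoff determine each other.
The semiparametric and the parametric part of the theorem then follow by comparing two markets.
The proof has no Lagrange multipliers, derivatives, or limits, and it shows that the large support condition of the parametric part can be dropped.
A separate argument shows that, with large support and shocks of finite mean, the parametric part also holds when choice probabilities may equal zero or one.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A firm that contemplates entering a market can pay to learn how profitable entry would be.
How much it learns depends on what it expects its rival to do, so observed entry rates mix payoffs, competition, and attention.
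\citet{jeong2025} models this situation as a two-player, two-action game with mutual information costs and known priors.
The main theorem of that paper is that the payoffs are point identified under an exclusion restriction.
It has a semiparametric part (Proposition 4 there) and a parametric part (Proposition 5 there).

The original proof has five stages.
Signals are merged until only two remain.
A Lagrangian over a function space gives a logit formula and a fixed-point equation.
The solution of this equation is taken to be an invertible function of the mean payoff.
The inverse gives a linear system for the payoffs.
Finally, the parametric part is proved separately, by sending a regressor of each player to $-\infty$ and to $+\infty$.

This paper derives both parts from one elementary fact: across markets with interior choice probabilities, \emph{a player's choice probability changes if and only if that player's mean payoff changes} (Lemma~\ref{lem:main}).
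To prove it, I compare the optimal strategy with a single competitor, which gives a scalar equation, and I subtract two copies of this equation.
One direction of the fact reveals mean payoffs from the data, and this yields the semiparametric part (Proposition~\ref{prop:semi}).
The two directions together show that any change in a relevant excluded regressor must move the choice probability of the player whose payoff it enters.
The parametric part then follows from the same two-market formula (Proposition~\ref{prop:param}).
Identification at infinity disappears from the proof, and large support disappears from the hypotheses: binary excluded regressors are enough.

Interior choice probabilities are built into the model of \citet{jeong2025}, so these two propositions contain the whole original theorem.
With a normal prior, however, an unbounded regressor pushes choice probabilities to exactly zero or one.
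I therefore also consider the game in which such corners are allowed.
There the parametric result survives under large support and finite means (Proposition~\ref{prop:corner}), while the semiparametric result fails (Example~\ref{ex:corner}).
The proof of this extension does use a limit, and the main proof does not depend on it.

This paper draws on the literature on rational inattention.
The logit formula is due to \citet{matejka2015}; \citet{woodford2009} and \citet{yang2015} treat binary actions, and \citet{caplin2019} characterize corners.
The identity from which I obtain the formula is the classical one behind the algorithm of \citet{blahut1972} and \citet{arimoto1972}; see \citet{engh2026} for a recent variational treatment.
The closest result to Lemma~\ref{lem:main} is Theorem 2.1 of \citet{kristensen2026}.
For a single agent with finitely many actions, they prove the stronger statement that interior choice probabilities are a diffeomorphic image of mean payoffs.
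Their route passes through a concentrated objective, its strict concavity, a surplus function, and the positive definiteness of its Hessian.
Thus the content of Lemma~\ref{lem:main} is known, and my point is that it needs none of this apparatus.
Monotonicity in the payoff at a fixed probability, which is half of my subtraction step, also appears in Jeong's proof of Proposition 5.

This paper also draws on the econometrics of games.
Inverting choice probabilities goes back to \citet{hotz1993}.
The use of the rival's regressors to separate base payoffs from strategic effects follows \citet{bajari2010}, and I take that step over from \citet{jeong2025} unchanged.
Identification at infinity, which I use only for corners, follows \citet{tamer2003}.
\citet{kline2016} avoids large support in complete information games by a different method.
What I add is the short route to the lemma, the argument that replaces identification at infinity, and the treatment of corners in the game.

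Section~\ref{sec:model} describes the game and states the lemma.
Section~\ref{sec:id} gives the identification results, and Section~\ref{sec:conc} concludes.
The Appendix contains every proof.
The proof of the original theorem consists of Appendices~\ref{app:lemma}--\ref{app:param}.

\textbf{Notation.}
Covariates are boldface row vectors.
For $a\in[0,1]$ and $b\in(0,1)$, with $0\ln0=0$, let
\[
h(a)=-a\ln a-(1-a)\ln(1-a),\qquad
D(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.
\]
Gibbs' inequality states that $D(a\|b)\ge0$, with equality only if $a=b$ \citep[Theorem 2.6.3]{cover2006}.

\section{Model}
\label{sec:model}
This section restates the game of \citet{jeong2025}.
Players $i=1,2$ simultaneously choose actions $Y_i\in\{0,1\}$, and $j=3-i$ is the rival of $i$.

\subsection{Payoff Structure}
Both players observe market covariates $\bX$ and player-specific covariates $\bZ_1,\bZ_2$.
With $\bW_i=(\bX,\bZ_i)$, player $i$ receives
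\[
Y_i\,\bigl(\pi_i(\bW_i)+\delta_i(\bW_i)Y_j+\eps_i\bigr).
\]
Here $\pi_i$ is the base payoff, $\delta_i$ is the strategic effect, and $\eps_i$ is a shock that the player does not observe.
The absence of $\bZ_j$ from this expression is the exclusion restriction.

\begin{assumption}\label{as:shock}
The shocks $\eps_1,\eps_2$ and the covariate vector are mutually independent.
The distribution $F_i$ of $\eps_i$, which is player $i$'s prior, is absolutely continuous, and $\E\max\{\eps_i,0\}<\infty$.
\end{assumption}

The moment condition is implicit in \citet{jeong2025}, since without it a player could attain an infinite expected payoff.

\subsection{Costly Information Acquisition}
Before acting, player $i$ chooses a signal $\tau_i$ about $\eps_i$.
Given $\eps_i$ and the covariates, the signal is independent of the rival's shock and signal.
It costs $\lambda_i$ times the mutual information $I(\eps_i;\tau_i)$.
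As in \citet{jeong2025}, I set $\lambda_i=1$.
Any other known value reduces to this one after dividing the payoff and the shock by $\lambda_i$.

A signal and a possibly mixed response to it induce a \emph{rule}, that is, a measurable function $r(\eps_i)=\Pr(Y_i=1\mid\eps_i)\in[0,1]$.
The data processing inequality states that $I(\eps_i;Y_i)\le I(\eps_i;\tau_i)$ when $Y_i$ is independent of $\eps_i$ given $\tau_i$ \citep[Section 2.8]{cover2006}.
The signal $\tau_i=Y_i$ attains this bound.
Hence the player in effect chooses a rule $r$ and pays $I(\eps_i;Y_i)=h(\E r)-\E h(r)\ge0$.
Here and below, $\E$ integrates over the shock at fixed covariates.

\subsection{Strategy and Equilibrium}
If the rival chooses action $1$ with probability $P_j$, the deterministic part of player $i$'s expected payoff from action $1$ is
\begin{equation}\label{eq:v}
v_i=\pi_i(\bW_i)+\delta_i(\bW_i)P_j .
\end{equation}
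I call it the mean payoff.
A rule is \emph{optimal at $v$} if it maximizes
\begin{equation}\label{eq:V}
V_i(r;v)=\E\bigl[r\,(v+\eps_i)\bigr]-h(\E r)+\E h(r).
\end{equation}

\begin{definition}\label{def:eq}
At given covariates, $(P_1,P_2)$ is an equilibrium if, for each $i$, $P_i=\E r_i$ for some rule $r_i$ that is optimal at the value $v_i$ in \eqref{eq:v}.
\end{definition}

The main proof needs only the following property of optimal behavior.

\begin{lemma}\label{lem:main}
Let Assumption~\ref{as:shock} hold.
\begin{enumerate}
\item[(a)] If $r$ is optimal at $v$ and $p=\E r\in(0,1)$, then
\begin{equation}\label{eq:key}
\E\left[\frac{e^{v+\eps_i}-1}{1-p+p\,e^{v+\eps_i}}\right]=0.
\end{equation}
\item[(b)] If $(v,p)$ and $(\tilde v,\tilde p)$ in $\mathbb R\times(0,1)$ both solve \eqref{eq:key}, then $v=\tilde v$ if and only if $p=\tilde p$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
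\end{proof}

When \eqref{eq:key} has a solution $v$ for a given $p\in(0,1)$, I denote it by $g_i(p)$.
It is unique by part (b), and the function $g_i$ depends only on $F_i$.

\section{Identification}
\label{sec:id}
I first list what the researcher knows.
I then state the two parts of the theorem, followed by the extension to corners.

\subsection{Data Generating Process and Identification Conditions}
Let $P_i=\Pr(Y_i=1\mid\bX,\bZ_1,\bZ_2)$ be the conditional choice probability (CCP) of player $i$.

\begin{assumption}\label{as:data}
The researcher knows $F_1$, $F_2$, and the CCPs on a set $\cS$ of covariate values that has probability one, for example the support.
At each point of $\cS$, the CCPs form an equilibrium.
\end{assumption}

\begin{assumption}\label{as:int}
$0<P_i<1$ on $\cS$ for $i=1,2$.
\end{assumption}

The payoffs are \emph{identified} if no other payoffs in the model make the same CCPs an equilibrium throughout $\cS$.
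The equilibrium need not be unique, and the one selected need not vary continuously with the covariates.

Both assumptions hold in \citet{jeong2025}.
The CCPs are known by Assumptions 2 and 4 of that paper, and its proofs treat the priors as known.
Its decision problem (6) ranges over rules with values in $(0,1)$, and its Proposition 1 gives both actions positive probability.\footnote{My proof of Lemma~\ref{lem:main}(a) uses only a competitor with values in $(0,1)$, so it also applies when \eqref{eq:V} is maximized over such rules alone.
For $p\in(0,1)$, equation \eqref{eq:key} is a rearrangement of Jeong's fixed-point equation (13).
If that equation is taken as the definition of equilibrium, Propositions~\ref{prop:semi} and~\ref{prop:param} need only Lemma~\ref{lem:main}(b), whose proof uses no moment condition.}

\subsection{Identification Result: Semiparametric Model}
Here $\pi_i$ and $\delta_i$ are unrestricted functions.

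\begin{proposition}\label{prop:semi}
Let Assumptions~\ref{as:shock}--\ref{as:int} hold.
Take two points of $\cS$ with the same value $\bw_i$ of $\bW_i$, and with CCPs $(P_i^1,P_j^1)$ and $(P_i^2,P_j^2)$.
If $P_j^1\ne P_j^2$, then
\begin{equation}\label{eq:formula}
\delta_i(\bw_i)=\frac{g_i(P_i^1)-g_i(P_i^2)}{P_j^1-P_j^2},
\qquad
\pi_i(\bw_i)=g_i(P_i^1)-\delta_i(\bw_i)P_j^1 .
\end{equation}
In particular, if every $\bw_i$ admits such a pair of points, the functions $\pi_i$ and $\delta_i$ are identified.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:semi}.
\end{proof}

The last sentence of the proposition is Proposition 4 of \citet{jeong2025}.

\subsection{Identification Result: Parametric Model}
Now let $\delta_i$ be a constant and let
\[
\pi_i(\bW_i)=\bX\beta_i+\bZ_i\gamma_i=\bW_ib_i,
\qquad \theta=(b_1,\delta_1,b_2,\delta_2).
\]
The vector $\bW_i$ has \emph{full rank} if $\bW_ia=0$ almost surely only for $a=0$.

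\begin{proposition}\label{prop:param}
Let Assumptions~\ref{as:shock}--\ref{as:int} hold.
For each $i$, suppose that $\bW_i$ has full rank and that some coordinate $Z_{ik}$ with $\gamma_{ik}\neq0$ has, with positive probability, a nondegenerate distribution given all other covariates.
Then $\theta$ is identified.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:param}.
\end{proof}

This result contains Proposition 5 of \citet{jeong2025}, whose proof likewise uses one regressor $Z_{ik}$ for each player.
The conditional variation of $Z_{ik}$ is Assumption 3 of that paper.
The further requirement there, that $Z_{ik}$ have a positive density on the whole line, is not needed.\footnote{Section 3.2 of \citet{jeong2025} reads Assumption 4 there as supplying the pairs of points in Proposition~\ref{prop:semi}.
On that reading, Proposition~\ref{prop:semi} and full rank identify the coefficients with no condition on $\gamma_i$, even if $\delta_i$ is linear in $\bW_i$.
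Proposition~\ref{prop:param} does not rely on that reading.}

\subsection{Identification Result: Corner Solutions}
This subsection goes beyond the original model by dropping Assumption~\ref{as:int}.
The following example shows why one may want to drop it, and what is lost.

\begin{example}\label{ex:corner}
Let the shocks be standard normal.
Appendix~\ref{app:example} verifies that the only optimal rule is $r=0$ when $v\le-1/2$, and $r=1$ when $v\ge1/2$.
Assumption~\ref{as:int} therefore rules out unbounded mean payoffs under this prior.

Now omit $\bX$, let $(Z_1,Z_2)$ be uniform on $\{0,1\}^2$, and set $\pi_i=-c-Z_i$ and $\delta_i=2c+1$.
For every $c\ge1/2$, we have $v_i\le-1/2$ if $P_j=0$ and $v_i\ge1/2$ if $P_j=1$.
So $P_1=P_2=\mathbf 1\{Z_1=Z_2\}$ is an equilibrium for all such $c$.
The payoffs are not identified, although $P_j$ varies with $Z_j$ at each value of $Z_i$.
Thus Proposition~\ref{prop:semi} is false without Assumption~\ref{as:int}.
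\hfill$\square$
\end{example}

In the parametric model, large support can take the place of interiority.

\begin{proposition}\label{prop:corner}
Let Assumptions~\ref{as:shock} and~\ref{as:data} hold.
For each $i$, suppose that $\E|\eps_i|<\infty$, that $\bW_i$ has full rank, and that some coordinate $Z_{ik}$ with $\gamma_{ik}\neq0$ almost surely has support $\mathbb R$ given all other covariates.
Then $\theta$ is identified.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:corner}.
\end{proof}

The support condition combines two requirements of \citet{jeong2025}: that $Z_{ik}$ have support $\mathbb R$, and that it range over its support when the other covariates are held fixed.

\section{Conclusion}
\label{sec:conc}
With known priors and information costs and interior choice probabilities, identification in the game of \citet{jeong2025} rests on a one-to-one relation between a player's choice probability and mean payoff.
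This relation has an elementary proof, and it reduces both parts of the theorem to a comparison of two markets.
Large support plays a role only when choice probabilities can reach zero or one.

\appendix
\section{Proofs}
I omit the player index when only one player is involved.

\subsection{Proof of Lemma~\ref{lem:main}}
\label{app:lemma}
\begin{proof}
(a) For any $v\in\mathbb R$ and $p\in(0,1)$, put
\[
N=1-p+p\,e^{v+\eps},\qquad q=\frac{p\,e^{v+\eps}}{N}\in(0,1).
\]
The expectation $\E\ln N$ is finite, because $\ln(1-p)\le\ln N\le\max\{v+\eps,0\}$.
Every rule $s$ satisfies
\begin{align*}
s\,(v+\eps)&=\ln N+D(s\|p)-D(s\|q),\\
h(\E s)-\E h(s)&=\E D(s\|p)-D(\E s\|p).
\end{align*}
The first line holds because $q/p=e^{v+\eps}/N$ and $(1-q)/(1-p)=1/N$.
The second holds because $h(a)+D(a\|p)$ is affine in $a$.
When both are substituted into \eqref{eq:V}, the bounded term $D(s\|p)$ cancels:
\begin{equation}\label{eq:identity}
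V(s;v)=\E\ln N-\E D(s\|q)+D(\E s\|p).
\end{equation}
Now let $r$ be optimal at $v$ and take $p=\E r$.
By \eqref{eq:identity},
\[
\E\ln N-\E D(r\|q)=V(r;v)\ge V(q;v)\ge\E\ln N .
\]
So $r=q$ almost surely, and $\E[q-p]=0$.
This is \eqref{eq:key}, since $q-p=p(1-p)(e^{v+\eps}-1)/N$.

(b) Put $\xi=e^{v+\eps}-1$ and $\tilde\xi=e^{\tilde v+\eps}-1$.
The integrand in \eqref{eq:key} is $\xi/(1+p\xi)$, which lies between $-1/(1-p)$ and $1/p$.
Subtracting the two equations gives
\[
\E\left[\frac{\xi-\tilde\xi+(\tilde p-p)\,\xi\tilde\xi}{(1+p\xi)(1+\tilde p\tilde\xi)}\right]=0,
\]
where the denominator is positive.
If $p=\tilde p$, the numerator has the sign of $v-\tilde v$, so $v=\tilde v$.
If $v=\tilde v$, the numerator is $(\tilde p-p)\xi^2$, and $\xi\ne0$ almost surely, so $p=\tilde p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:semi}}
\label{app:semi}
\begin{proof}
By Lemma~\ref{lem:main}, any payoffs for which the CCPs are an equilibrium satisfy
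\begin{equation}\label{eq:line}
g_i(P_i)=\pi_i(\bW_i)+\delta_i(\bW_i)P_j\qquad\text{on }\cS.
\end{equation}
Evaluating \eqref{eq:line} at the two points and solving gives \eqref{eq:formula}, which expresses the payoffs in terms of $F_i$ and the CCPs.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:param}}
\label{app:param}
\begin{proof}
Fix $i$.
Since $\cS$ has probability one and the rival's regressor $Z_{jk}$ varies given the other covariates, $\cS$ contains two points that differ only in $z_{jk}$.

Suppose that $P_j$ is the same at both points.
Then so is $v_i=\bW_ib_i+\delta_iP_j$, and hence so is $P_i$, by Lemma~\ref{lem:main}.
But then $v_j=\bW_jb_j+\delta_jP_i$ differs between the points, because $\gamma_{jk}\ne0$.
By Lemma~\ref{lem:main}, $P_j$ differs as well, which is a contradiction.

Thus \eqref{eq:formula} applies to these two points and identifies the constant $\delta_i$.
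By \eqref{eq:line}, $\bW_ib_i=g_i(P_i)-\delta_iP_j$ is then known on $\cS$, and full rank identifies $b_i$.
\end{proof}

\subsection{Verification of Example~\ref{ex:corner}}
\label{app:example}
\begin{proof}
Let $v\le-1/2$.
For a rule $r$ with $p=\E r\in(0,1)$, identity \eqref{eq:identity} and the strict Jensen inequality give
\[
V(r;v)\le\E\ln N<\ln\E N=\ln\bigl(1-p+p\,e^{v+1/2}\bigr)\le0 .
\]
The rule $r=1$ earns $v<0$, and the rule $r=0$ earns $0$.
So $r=0$ is the only optimal rule, up to null sets.
The case $v\ge1/2$ follows from $V(r;v)=v+V(\check r;-v)$, where $\check r(\eps)=1-r(-\eps)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:corner}}
\label{app:corner}
\begin{proof}
\emph{Step 1: extreme mean payoffs give extreme probabilities.}
Let $r$ be optimal at $v$, with $p=\E r$.
Comparison with the rules $0$ and $1$ gives
\[
vp+\E|\eps|\ge V(r;v)\ge\max\{0,\,v+\E\eps\}.
\]
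Hence $p\to0$ as $v\to-\infty$ and $p\to1$ as $v\to+\infty$, for any choice of optimal rules.

\emph{Step 2: probabilities are interior on an open interval of mean payoffs.}
Let $m=-\E\eps$, and let $q$ be the rule of Appendix~\ref{app:lemma} for $(v,p)=(m,1/2)$.
By \eqref{eq:identity} and the inequality $(1+e^u)/2>e^{u/2}$ for $u\neq0$,
\[
\kappa:=V(q;m)\ge\E\ln\frac{1+e^{m+\eps}}2>\frac{m+\E\eps}2=0 .
\]
At any $v$, the same rule earns $\kappa+(v-m)\E q$, while the rules $0$ and $1$ earn $0$ and $v-m$.
If $v$ lies in $J=(m-\kappa,m+\kappa)$, then $q$ beats both, so every optimal rule has $0<\E r<1$.

\emph{Step 3: identification.}
Let the CCPs also be an equilibrium under $\tilde\theta$.
Fix $i$ and $y\in\{0,1\}$, and consider the equation
\begin{equation}\label{eq:corner}
\bW_ib_i+\delta_iy=\bW_i\tilde b_i+\tilde\delta_iy .
\end{equation}
For almost every value of the covariates other than $Z_{jk}$, I can move $z_{jk}$ within $\cS$ so that $\gamma_{jk}z_{jk}$ tends to $-\infty$ if $y=0$ and to $+\infty$ if $y=1$.
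Since $\delta_jP_i$ is bounded, Step 1 gives $P_j\to y$.
So the mean payoffs $v_i$ and $\tilde v_i$ under $\theta$ and $\tilde\theta$ converge to the two sides of \eqref{eq:corner}.
If the left side lies in player $i$'s interval $J_i$, then $P_i$ is eventually interior by Step 2, and $v_i=\tilde v_i$ by Lemma~\ref{lem:main}.
Thus, almost surely, \eqref{eq:corner} holds whenever its left side lies in $J_i$.

Now condition on the covariates other than $Z_{ik}$.
As $\gamma_{ik}\ne0$, the left side of \eqref{eq:corner} lies in $J_i$ on a nonempty open interval of values of $z_{ik}$.
By the support condition, almost surely \eqref{eq:corner} holds at more than one of these values.
Both sides are affine in $z_{ik}$, so it holds for all $z_{ik}$.
Therefore \eqref{eq:corner} holds almost surely.
Taking $y=0$ and using full rank gives $b_i=\tilde b_i$, and taking $y=1$ then gives $\delta_i=\tilde\delta_i$.
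\end{proof}

\end{document}
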